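# Nonlinear Transversality of Semialgebraic Sets: Worst-Case Hölder Orders and Normal Cone Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three nonlinear transversality properties of Cuong and Kruger for closed sets in $\mathbb R^d$ described by polynomials of degree at most $D\ge2$. For large $d$, among pairs of sets having the respective property, the worst Hölder order is $D^{-\Theta(d^2)}$ for transversality and semitransversality, against $D^{-\Theta(d)}$ for subtransversality. For transversality this already happens for a smooth algebraic manifold and a linear subspace. Consequently, a power inequality imposed on a set described in degree $D$ needs at least a constant multiple of $d^2$ variables to characterize Hölder transversality. For closed semialgebraic sets that are transversal with some gauge, we characterize the order by a different kind of condition on Fréchet normals, imposed at one translation in each ball. We also show that the exact orders of semialgebraic $C^2$ manifolds are precisely $1$ and the rationals in $]0,1/2]$.

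## 1. Introduction

Transversality properties describe how the intersection of several sets responds to small displacements. In the linear case, transversality of closed sets $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ has a complete dual description: $\|\sum x_i^*\|\ge\alpha\sum\|x_i^*\|$ for some $\alpha>0$ and all normals $x_i^*$ to $\Omega_i$ near the reference point [10, 12].

Hölder versions of the properties were introduced by Kruger and Thao [13], and general nonlinear ones by Cuong and Kruger [5, 6]. Their dual theory has remained incomplete. The necessary conditions in [6] concern convex sets and gauges comparable with a linear one, and those for Hölder metric regularity in [4] also require convexity. The sufficient condition [6, Theorem 3.12] allows nonconvex sets, but in $\mathbb R^d$ it forces linear transversality (Remark 4.1).

This paper determines, for semialgebraic sets, how nonlinear the properties can be and what kind of dual condition can measure transversality. Throughout, $\Omega_1,\dots,\Omega_n$ ($n\ge2$) are closed subsets of $X=\mathbb R^d$ and $\bar x\in\bigcap_i\Omega_i$. A *gauge* is an increasing homeomorphism $\varphi$ of $\mathbb R_+$. We use the metric form [5, Theorem 3.1] of the definitions.

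**Definition 1.1.** The collection $\{\Omega_1,\dots,\Omega_n\}$ is

(i) *$\varphi$-semitransversal* at $\bar x$ if $d\big(\bar x,\bigcap_i(\Omega_i-x_i)\big)\le\varphi(\max_i\|x_i\|)$ for all $x_i$ near $0$;

(ii) *$\varphi$-subtransversal* at $\bar x$ if $d\big(x,\bigcap_i\Omega_i\big)\le\varphi(\max_i d(x,\Omega_i))$ for all $x$ near $\bar x$;

(iii) *$\varphi$-transversal* at $\bar x$ if $d\big(0,\bigcap_i(\Omega_i-\omega_i-x_i)\big)\le\varphi(\max_i\|x_i\|)$ for all $\omega_i\in\Omega_i$ near $\bar x$ and all $x_i$ near $0$.

A property holds *of order* $q\in\,]0,1]$ if it holds with $\varphi(t)=Lt^q$ for some $L>0$. The largest such $q$, when it exists, is the *exact order*.

Subtransversality of semialgebraic sets is a Łojasiewicz inequality, and its order has been estimated many times [1, 11, 14, 19]. For two algebraic sets given by equations of degree at most $D$, Kurdyka and Spodzieja [14] obtained the order $1/(D(6D-3)^{d-1})$. Lee and Pham [15] proved that openness of a closed semialgebraic mapping implies Hölder metric regularity, so transversality with some gauge implies transversality of some order. One might expect this order to be $D^{-O(d)}$ as well.

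Our main result, Theorem 3.4, shows that it is not. For pairs of sets, $D\ge2$ and large $d$, the worst order of transversality lies between $D^{-Cd^2}$ and $D^{-cd^2}$, with absolute constants $C,c>0$ which we do not optimize. The examples consist of a smooth algebraic manifold and a linear subspace. Semitransversality obeys the same bounds, with a nonsmooth example (Theorem 3.2).

This obstructs dual characterizations of the customary form. A power inequality imposed on all configurations of points and normals, subject to constraints of degree $D$, needs at least a constant multiple of $d^2$ variables to characterize Hölder transversality (Theorem 4.3). One normal for each set is therefore not enough.

Theorem 4.4 supplies a replacement for semialgebraic sets that are transversal with some gauge. The order is characterized by the classical dual inequality with $\alpha t^{1-q}$ in place of $\alpha$, required at just one translation in each ball of radius $t$. In general the normals are taken at nearest points of the translated intersection. For sets of complementary dimensions that restriction can be dropped.

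Several tools are borrowed. Quantifier elimination is used to estimate Łojasiewicz exponents in [1, 19], and a product of dimensions appears in the estimates for parametric error bounds in [16]. The main novelty here is that such a product is unavoidable for transversality, even with smooth data. The construction combines the familiar chain of powers (cf. [11]), the reuse of one formula under a quantifier as in [7], and the link between local minima and nonnegative forms as in [17]. The averaging arguments in Section 4 are in the spirit of [21].

Section 2 collects the tools. Section 3 treats the orders of the three properties, and Section 4 the dual conditions. Section 5 gives the consequences for set-valued mappings.

## 2. Notation and preliminaries

All spaces, including products, carry Euclidean norms. Open and closed balls are denoted by $B_r(x)$ and $\bar B_r(x)$. The Fréchet normal cone $N_\Omega(\omega)$ consists of all $x^*$ such that $\langle x^*,u-\omega\rangle\le o(\|u-\omega\|)$ for $u\in\Omega$. The letters $C,c,c_0,d_0$ denote positive absolute constants. The positive constants $L,\gamma$ may depend on the data and change from line to line.

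A semialgebraic set is *described in degree $D$* if it is a finite Boolean combination of sign conditions on real polynomials of degree at most $D$. The number of polynomials is unrestricted, and always $D\ge2$. We freely use semialgebraic selection, $C^1$ cell decomposition, uniform finiteness and Puiseux expansions [3, 8].

Let $F:\mathbb R^\nu\rightrightarrows\mathbb R^\mu$. It is *open* at $(x,y)\in\operatorname{gph}F$ if $y\in\operatorname{int}F(B_\rho(x))$ for all $\rho>0$. It is *regular of order $q$* at $(\bar x,\bar y)\in\operatorname{gph}F$ if
$$d(x,F^{-1}(y'))\le L\|y'-y\|^q$$
for all $(x,y)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all $y'$ near $\bar y$. It is *semiregular of order $q$* if this holds with $(x,y)=(\bar x,\bar y)$.

For $a=(a_1,\dots,a_n)\in X^n$, put
$$S(a):=\bigcap_{i=1}^n(\Omega_i-a_i),\qquad v(a):=d(\bar x,S(a)).$$

**Lemma 2.1.** *Let $q\in\,]0,1]$.*

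(i) *The collection is (semi)transversal of order $q$ at $\bar x$ if and only if $S^{-1}$ is (semi)regular of order $q$ at $(\bar x,0)$. If it is $\varphi$-semitransversal, then $S^{-1}$ is open at $(\bar x,0)$. If it is $\varphi$-transversal, then $S^{-1}$ is open at all nearby points of its graph.*

(ii) *If the collection is $\varphi$-transversal at $\bar x$, then $v$ is finite and continuous near $0$. It is transversal of order $q$ if and only if $v$ is Hölder continuous with exponent $q$ near $0$.*

(iii) *Let $n=2$, let $\Omega_2$ be a linear subspace, and let $\pi$ be the orthogonal projection onto $\Omega_2^\perp$. The pair is (semi)transversal of order $q$ at $\bar x$ if and only if the restriction of $\pi$ to $\Omega_1$ is (semi)regular of order $q$ at $(\bar x,0)$.*

*Proof.* If $u\in S(a)$ and $\omega_i:=u+a_i$, then
$$S(a+h)-u=\bigcap_i(\Omega_i-\omega_i-h_i).\tag{1}$$
Every choice of $\omega_i\in\Omega_i$ arises in this way with $u=\bar x$. This gives (i).

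Under $\varphi$-transversality, $v(a)\to0$ as $a\to0$. Taking for $u$ a point of $S(a)$ nearest to $\bar x$, we get $v(a+h)\le v(a)+\varphi(\|h\|)$ for small $a,h$. For the converse in (ii), use (1) with $u=\bar x$, when $v(a)=0$.

For (iii), a vector $w$ lies in $\bigcap_i(\Omega_i-\omega_i-x_i)$ exactly when $\omega':=\omega_1+x_1+w$ lies in $\Omega_1$ and $\pi\omega'=\pi\omega_1+\pi(x_1-x_2)$. The numbers $\|w\|$ and $\|\omega'-\omega_1\|$ differ by at most $\|x_1\|$. ∎

The next statement is the degree bound in [2, Theorem 14.16]. It depends neither on the number of polynomials nor on the number of remaining variables.

**Lemma 2.2.** *There is an absolute integer $c_0\ge1$ such that, if $E\subset\mathbb R^M\times\mathbb R^N$ ($N\ge1$) is described in degree $D$, then its projection to $\mathbb R^M$ is described in degree $D^{c_0N}$.*

**Lemma 2.3.** *Let $E\subset\mathbb R^2$ be described in degree $\Delta$, and let $\theta(t):=\sup\{\rho\mid(t,\rho)\in E\}$ be finite and positive for small $t>0$. Then $\theta(t)\sim\gamma t^{i/j}$ as $t\downarrow0$, with integers $|i|\le\Delta$ and $1\le j\le\Delta$.*

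*Proof.* The points $(t,\theta(t))$ lie on the boundary of $E$. Hence one nonzero describing polynomial vanishes at all of them for small $t$. After substitution of the Puiseux expansion of $\theta$, two of its monomials must have the same order. ∎

The following lemma lets us avoid quantifying over the base point.

**Lemma 2.4.** *Let $\Sigma\subset\mathbb R^N\times\mathbb R$ be described in degree $\Delta$, and let $U\subset\mathbb R^N$ be bounded. There is a $\gamma>0$ such that every ball $B_\rho(\hat p)$ with $\hat p\in U$ and $\rho\le1$ contains a point $p$ for which $\{p\}\times\,]0,\gamma\rho^\Delta[$ is either contained in $\Sigma$ or disjoint from it.*

*Proof.* Write the nonzero describing polynomials as $t^{k_j}(Q_j(p)+tR_j(p,t))$ with $Q_j\ne0$, $j=1,\dots,J$. Give the polynomials of degree at most $\Delta$ the Euclidean norm of their coefficients. The function
$$(P_1,\dots,P_J)\mapsto\max_{\|h\|\le1/2}\ \min_j|P_j(h)|$$
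is continuous and positive on the product of the unit spheres, so it has a positive minimum there. The polynomial $h\mapsto Q_j(\hat p+\rho h)$ has norm at least $\gamma\rho^\Delta$, as its homogeneous part of top degree shows. Thus some $p\in B_\rho(\hat p)$ satisfies $|Q_j(p)|\ge\gamma\rho^\Delta$ for all $j$, with a smaller $\gamma$.

The $R_j$ are bounded on bounded sets. After decreasing $\gamma$ once more, every describing polynomial has constant sign on $\{p\}\times\,]0,\gamma\rho^\Delta[$. ∎

We also need three known integral estimates. Here $B$ is a ball of radius $r$ in $\mathbb R^N$, and $\operatorname{osc}_Bg:=\sup_Bg-\inf_Bg$.

**Lemma 2.5.** (i) *The points of $B$ within distance $t$ of the zero set of a nonzero polynomial form a set of volume at most $Ltr^{N-1}$, where $L$ depends only on $N$ and the degree.*

*Let $g$ be a continuous semialgebraic function on an open set $U\subset\mathbb R^N$.*

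(ii) *There is an $L$ such that $\int_B\|\nabla g\|\le Lr^{N-1}\operatorname{osc}_Bg$ for all $B\subset U$.*

(iii) *If $q\in\,]0,1]$ and $\int_B\|\nabla g\|\le Lr^{N-1+q}$ for all $B\subset U$, then $g$ is locally Hölder continuous with exponent $q$.*

*Proof.* Part (i) is due to Wongkew [20]. On each segment in $U$, the function $g$ is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Fubini's theorem gives (ii). It also follows that $g$ is absolutely continuous on compact segments and belongs to $W^{1,1}_{\rm loc}$. Hence (iii) is Morrey's theorem [9, Theorem 7.19]. ∎

## 3. Orders of transversality properties of semialgebraic sets

We begin with an estimate for mappings.

**Proposition 3.1.** *Let $F:\mathbb R^\nu\rightrightarrows\mathbb R^\mu$ have a closed graph described in degree $D$, let $(\bar x,\bar y)\in\operatorname{gph}F$, and put $\Delta:=D^{2c_0^2\mu\nu}$.*

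(i) *If $F$ is open at $(\bar x,\bar y)$, it is semiregular of order $1/\Delta$ there.*

(ii) *If $F$ is open at all points of its graph near $(\bar x,\bar y)$, it is regular of order $1/\Delta$ there.*

*Proof.* Let $(\bar x,\bar y)=(0,0)$. By Lemma 2.2, the relation $y\in F(\bar B_r(b))$ between $y$, $b$ and $r>0$ is described in degree $D^{c_0\nu}$. A second application shows that both sets $\Sigma$ below are described in degree $\Delta$.

(i) Let $\Sigma$ consist of the pairs $(s,t)$ for which some $y'\notin F(\bar B_s(0))$ has $\|y'\|<t$. For each $s>0$, openness gives $(s,t)\notin\Sigma$ for small $t$. Lemma 2.4, applied to the interval $]0,\rho[$, yields $B_{\gamma\rho^\Delta}(0)\subset F(B_\rho(0))$ for all $\rho\le1$.

(ii) Choose $\delta\in\,]0,1]$ such that $F$ is open at all points of its graph in $\bar B_{2\delta}(0)\times\bar B_\delta(0)$. Let $\Sigma$ consist of the tuples $(b,r,s,t)$ for which there are $y,y'$ with
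$$\|y\|\le\delta,\qquad\|y'-y\|<t,\qquad y\in F(\bar B_r(b)),\qquad y'\notin F(\bar B_s(b)).$$
Take $(x,y)\in\operatorname{gph}F$ with $\|x\|,\|y\|<\delta$, and $\rho\in\,]0,\delta[$. Let $(b,r,s)$ be the point given by Lemma 2.4 in the ball of radius $\rho/8$ about $(x,\rho/4,3\rho/4)$. Then
$$x\in\bar B_r(b),\qquad r<s,\qquad\bar B_s(b)\subset B_\rho(x).$$
The set $F(\bar B_r(b))\cap\bar B_\delta(0)$ is compact, contains $y$, and lies in the interior of $F(\bar B_s(b))$. Hence $(b,r,s,t)\notin\Sigma$ for small $t>0$, and therefore for all $t\in\,]0,\gamma\rho^\Delta[$. Thus $B_{\gamma\rho^\Delta}(y)\subset F(B_\rho(x))$, with $\gamma$ independent of $x,y,\rho$. ∎

### 3.1. Semitransversality

**Theorem 3.2.** (i) *If the sets are described in degree $D$ and are $\varphi$-semitransversal at $\bar x$ for some gauge $\varphi$, then they are semitransversal of order $D^{-Cnd^2}$.*

(ii) *Let $m,\ell\ge1$ and $d=m+\ell+3$. There are a closed set described in degree $D$ and a linear subspace in $\mathbb R^d$ whose exact order of semitransversality at $0$ is $D^{-m\ell}$.*

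*Proof.* Part (i) follows from Lemma 2.1(i) and Proposition 3.1(i) with $\nu=d$ and $\mu=nd$.

For (ii), put $K:=D^\ell$. Use parameters $\tau\in\mathbb R$, $y=(y_0,\dots,y_m)$ and unknowns $x\in\mathbb R$, $z=(z_1,\dots,z_\ell)$. Let $\Omega_2:=\{\tau=0,\ y=0\}$. Let $\Omega_1$ consist of the points satisfying at least one of the following conditions:

(a) $\|y\|\ge|\tau|$ or $|y_m|\ge\tau^2$;

(b) for some $i\in\{1,\dots,m\}$, with $z_0:=y_{i-1}$, one has $z_j\tau^{D-1}=z_{j-1}^D$ for $j=1,\dots,\ell$, and $|y_i|\le|z_\ell|$;

(c) $y_0=\tau x$.

This set is closed and described in degree $D$. By Lemma 2.1(iii), we must estimate the smallest solution $(x,z)$ for small parameters $(\tau,y)$.

If (a) holds, take $(x,z)=0$. Otherwise $\tau\ne0$, and $u:=y/\tau$ satisfies $\|u\|<1$ and $|u_m|<|\tau|$. The equations in (b) give $z_j=\tau u_{i-1}^{D^j}$. So (b) is solvable exactly when $|u_i|\le|u_{i-1}|^K$ for some $i$, and then it has a solution of norm at most $\sqrt\ell\,|\tau|$. In the remaining case only (c) is available, the smallest solution has norm $|u_0|$, and $|u_0|^{K^m}<|u_m|<|\tau|$. This proves semitransversality of order $K^{-m}$.

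For small $\sigma>0$, choose $u_0=\sigma$ and each $u_i$ slightly larger than $u_{i-1}^K$, so that $\|u\|<1$ and $u_m<\tau:=2\sigma^{K^m}$. With $y=\tau u$, the parameters have norm at most $2\tau$, and every solution has norm at least $\sigma$. No larger order is possible. ∎

The $\ell$ unknowns $z_j$ are able to check any one of $m$ relations between the parameters. This is the source of the product $m\ell$.

### 3.2. Subtransversality

No such product occurs for subtransversality. Estimates of the following type are known in various settings [1, 14, 19]. We include a short proof for comparison.

**Proposition 3.3.** *If the sets are described in degree $D$, they are subtransversal of order $D^{-Cnd}$ at $\bar x$.*

*Proof.* Let $\Sigma$ consist of the triples $(b,r,t)$ for which there are $u\in\bar B_r(b)$ and $\omega_i\in\Omega_i$ with $\|\omega_i-u\|<t$ for all $i$. It is described in degree $\Delta:=D^{c_0(n+1)d}$.

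Let $x$ be near $\bar x$, with $\rho:=d(x,\bigcap_i\Omega_i)>0$. Choose $(b,r)$ by Lemma 2.4 within $\rho/8$ of $(x,\rho/4)$. The ball $\bar B_r(b)$ contains $x$ and misses $\bigcap_i\Omega_i$. By compactness, $(b,r,t)\notin\Sigma$ for small $t$, hence for all $t\in\,]0,\gamma\rho^\Delta[$. Therefore $\max_id(x,\Omega_i)\ge\gamma\rho^\Delta$. ∎

The standard example of the curve $x_{j+1}=x_j^D$ ($j<d$) and the hyperplane $x_d=0$ admits no order larger than $D^{1-d}$.

### 3.3. Transversality

**Theorem 3.4.** (i) *If the sets are described in degree $D$ and are $\varphi$-transversal at $\bar x$ for some gauge $\varphi$, then they are transversal of order $D^{-Cnd^2}$.*

(ii) *Let $D\ge2$ and $d\ge d_0$. There are a manifold $\Omega_1\subset\mathbb R^d$, given by polynomial equations of degree at most $D$ with linearly independent gradients, and a linear subspace $\Omega_2$, which are transversal at $0$ of some positive order but of no order larger than $D^{-cd^2}$.*

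The example in Theorem 3.2 is a union of pieces, and solutions may disappear as the parameters vary. For (ii) we need a single polynomial mapping that is open at every nearby point. We first encode the chain of relations in the nonnegativity of a polynomial.

Fix integers $m,\ell\ge1$ and $k\ge2$, and put $K:=k^\ell$. For $u=(u_0,\dots,u_m)$, $s=(s_1,\dots,s_m)$ and $z=(z_0,\dots,z_\ell)$, define
$$A:=\frac1m\sum_{i=1}^mu_{i-1}s_i,\qquad e_0:=z_0-A,\qquad e_j:=z_j-z_{j-1}^k\quad(j=1,\dots,\ell),$$
$$P(u;s,z):=\sum_{j=0}^\ell e_j^2+\sum_{i=1}^mu_i^2s_i^2-\frac{z_\ell^2}{\ell+2}\big(1-4\|s\|^2-4\|z\|^2\big).$$

**Lemma 3.5.** *Let $\|u\|<1/2$.*

(i) *If $u_0\ne0$ and $u_m=0$, then $P(u;\cdot)$ takes a negative value.*

(ii) *If $u_i=u_{i-1}^K$ for $i=1,\dots,m$, then $P(u;\cdot)\ge0$ everywhere.*

*Proof.* (i) Choose $i$ with $u_{i-1}\ne0=u_i$. Set $s_i=1/4$, set the other coordinates of $s$ to zero, and put $z_j=A^{k^j}$. Both sums in $P$ vanish. Since $0<|A|\le1/8$, we have $z_\ell\ne0$ and $\|z\|^2\le1/32$. Hence $P<0$.

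(ii) We may assume $4\|s\|^2+4\|z\|^2<1$. Then $A$ and all $s_i,z_j$ lie in $[-1/2,1/2]$. The function $t\mapsto t^k$ maps this interval into itself and is $1$-Lipschitz on it. By induction, $|z_j-A^{k^j}|\le|e_0|+\dots+|e_j|$. The Cauchy–Schwarz inequality now gives
$$\frac{z_\ell^2}{\ell+2}\le A^{2K}+\sum_{j=0}^\ell e_j^2.$$
Finally, $A^{2K}\le\max_i(u_{i-1}s_i)^{2K}\le\sum_iu_i^2s_i^2$. ∎

The polynomial $P$ has degree $2k$ in $(s,z)$. With $\zeta=(r,s,z)\in\mathbb R^{m+\ell+2}$, let
$$H(u,\zeta):=r^{2k}P(u;s/r,z/r)$$
be its homogenization in these variables. Both assertions of Lemma 3.5 hold for the form $H(u,\cdot)$. For $\xi=(\zeta,w)$ with $w\in\mathbb R^4$, put
$$G(u,\xi):=(1+w_1)H(u,\zeta)+\|\zeta\|^{2k+2}+w_2^3-3u_0^2w_2+u_mw_3+w_4^2.\tag{2}$$

**Proposition 3.6.** *The polynomial mapping*
$$f:\mathbb R^{2m+\ell+7}\to\mathbb R^{m+2},\qquad f(u,\xi):=(u,G(u,\xi)),$$
*has degree $2k+3$ and is open at every point near $0$. It is regular at $0$ of some positive order, but of no order larger than $1/(k^{m\ell}+1)$.*

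*Proof.* Let $\|u\|<1/2$ and $|w_1|<1$. Because of the term $w_4^2$, the point $\xi$ is not a local maximizer of $G(u,\cdot)$.

Suppose it is a local minimizer. Differentiating in $w_1$ gives $H(u,\zeta)=0$. Euler's identity gives
$$0=\langle\nabla_\zeta G,\zeta\rangle=2k(1+w_1)H(u,\zeta)+(2k+2)\|\zeta\|^{2k+2},$$
so $\zeta=0$. Differentiating in $w_3$ gives $u_m=0$. Also $u_0\ne0$, since $w_2^3$ has no local minimizer. By Lemma 3.5(i), $H(u,\zeta')<0$ for some $\zeta'$. Replacing $\zeta=0$ by $\varepsilon\zeta'$ decreases $G$ for all small $\varepsilon>0$, a contradiction.

Thus every ball about $\xi$ contains points $\xi^\pm$ with $G(u,\xi^-)<G(u,\xi)<G(u,\xi^+)$. For $(u',y')$ near $f(u,\xi)$ we still have $G(u',\xi^-)<y'<G(u',\xi^+)$. The intermediate value theorem shows that $f$ is open at $(u,\xi)$. By Proposition 3.1(ii), it is regular of some positive order at $0$.

Now let $\sigma>0$ be small and put $u_i:=\sigma^{K^i}$. Let $\xi_\sigma$ have $w_2=\sigma$ and all other coordinates zero. Suppose $\|\xi-\xi_\sigma\|<\sigma$. Lemma 3.5(ii) gives $(1+w_1)H(u,\zeta)\ge0$, and therefore
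$$G(u,\xi)-G(u,\xi_\sigma)\ge(w_2-\sigma)^2(w_2+2\sigma)+u_mw_3>-\sigma^{K^m+1}.$$
So every preimage of $f(u,\xi_\sigma)-(0,\sigma^{K^m+1})$ is at distance at least $\sigma$ from $(u,\xi_\sigma)$. Regularity of order $q$ requires $\sigma\le L\sigma^{q(K^m+1)}$ as $\sigma\downarrow0$, that is, $q\le1/(K^m+1)$. ∎

*Proof of Theorem 3.4.* Part (i) follows from Lemma 2.1(i) and Proposition 3.1(ii).

For (ii), suppose first that $D\ge7$. Put
$$k:=\lfloor(D-3)/2\rfloor\ge D^{1/3},\qquad m:=\lfloor(d-8)/4\rfloor,\qquad\ell:=d-8-2m\ge2m.$$
In the space $\mathbb R^d$ of triples $(u,\xi,y)$, take $\Omega_1:=\{y=G(u,\xi)\}$ and $\Omega_2:=\{u=0,\ y=0\}$. The coordinates $(u,\xi)$ parametrize $\Omega_1$ in a locally bi-Lipschitz way, and in these coordinates the projection $\pi$ of Lemma 2.1(iii) is $f$. Hence the pair is transversal of some positive order, and of none larger than $D^{-2m^2/3}$.

If $2\le D\le6$, take $k=2$ and $\ell=m$. The formulas above evaluate $G$ by affine operations and $O(m)$ multiplications. Introduce a new coordinate for the result of each multiplication. The graph of this computation is a manifold $\Omega_1$, given by a triangular system of equations of degree at most two, in a space of dimension at most $Cm$. Again put $\Omega_2:=\{u=0,\ y=0\}$, and translate along the new coordinates so that the reference point is $0$. The projection is still $f$ in the coordinates $(u,\xi)$, so no order exceeds $2^{-m^2}\le D^{-m^2/3}$. Choose $m=\lfloor d/C\rfloor$, and append unused coordinates to $\xi$ to reach dimension $d$. ∎

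**Remark 3.7.** The proof of Proposition 3.6 shows that, within a small distance $\rho$ of any fixed point near $0$, the function $G(u,\cdot)$ both rises and falls by at least $\gamma\rho^{2k}$, with $\gamma$ depending on the point. Thus for $k=2$ the mapping $f$ is semiregular of order $1/4$ at every point near $0$, although it is not regular of order $2^{-m\ell}$.

### 3.4. Exact orders

**Theorem 3.8.** (i) *Semialgebraic sets that are $\varphi$-transversal at $\bar x$ for some gauge have an exact order of transversality, and it is rational.*

(ii) *If they are also $C^2$ manifolds, this order equals $1$ or is at most $1/2$.*

(iii) *Every rational $q\in\,]0,1/2]$ is the exact order of transversality of the graph of a polynomial mapping and a linear subspace in $\mathbb R^7$.*

*Proof.* (i) Let $F:=S^{-1}$. Let $\theta_\delta(\rho)$ be the supremum of those $t\in[0,1]$ for which $B_t(y)\subset F(B_\rho(x))$ at all points $(x,y)\in\operatorname{gph}F$ within distance $\delta$ of $(\bar x,0)$. It is positive for small $\delta$, and the defining condition is semialgebraic in $(\delta,\rho,t)$. By Lemma 2.3, $\theta_\delta(\rho)\sim\gamma_\delta\rho^{p(\delta)}$, where $p(\delta)$ takes finitely many rational values. Transversality of order $q$ means that $p(\delta)\le1/q$ for some small $\delta$.

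(ii) If the order is not $1$, the classical criterion gives normals $x_i^*\in N_{\Omega_i}(\bar x)$ with $\sum x_i^*=0$ and $\sum\|x_i^*\|^2=1$. Suppose $\bar x+h+tx_i^*\in\Omega_i$ for all $i$, with $h$ and $t>0$ small. Summing the inequalities $\langle x_i^*,h+tx_i^*\rangle\le L\|h+tx_i^*\|^2$ gives $t\le L(\|h\|^2+t^2)$. Hence $\|h\|\ge\gamma\sqrt t$.

(iii) Write $q=j/(j+l)$ with integers $1\le j\le l$. For $s\in\mathbb R$ and $z,w\in\mathbb C$, put $\sigma:=s^j$, $\tau:=s^l$ and
$$g(s,z,w):=z^2+2\sigma\bar z+\tau w.$$
Take the graph of $g$ and the subspace $\{0\}\times\mathbb C^2\times\{0\}$. By Lemma 2.1(iii), we need the exact order of regularity of $(s,z,w)\mapsto(s,g(s,z,w))$. Since $g$ is locally Lipschitz in $s$, it suffices to fix $s$ and find the displacement needed to change $g$ by a small $t\in\mathbb C\setminus\{0\}$.

If $|s|^{j+l}\ge|t|$, change $w$ by $t/\tau$, whose modulus is at most $|t|^q$. Otherwise put $\rho:=4|\sigma|+2\sqrt{|t|}\le6|t|^q$. For one of the radii $R\in\{\rho,3\rho\}$ we have $|h+2z|\ge\rho$ on the circle $|h|=R$. On that circle,
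$$|h(h+2z)|\ge R\rho>|2\sigma\bar h-t|.$$
So $h(h+2z)+2\sigma\bar h-t$ has the same positive winding number as $h(h+2z)$, and it vanishes at some $h$ with $|h|<3\rho$. This proves order $q$.

For sharpness, let $0<s<1$ and start from $(z,w)=(-\sigma,0)$. A displacement $(h,w)$, with $h=h_1+\mathrm ih_2$, changes $g$ by $h^2-4\mathrm i\sigma h_2+\tau w$. Suppose this number is real and $|h|,|w|<\sigma$. Its imaginary part gives $|h_2|\le\tau/2$, so its real part is at least $-\tau^2/4-\tau\sigma>-2\tau\sigma$. The change $-2s^{j+l}$ therefore requires a displacement of at least $s^j$. ∎

## 4. Dual necessary and sufficient conditions

### 4.1. Pointwise conditions

**Remark 4.1.** In $\mathbb R^d$, the hypothesis of [6, Theorem 3.12] implies linear transversality, whatever the gauge. In the notation used there, fix $\xi>0$. Given $\omega_i\in\Omega_i$ near $\bar x$ and $x_i^*\in N_{\Omega_i}(\omega_i)$ with $\sum\|x_i^*\|=1$, choose unit vectors $e_i$ with $\langle x_i^*,e_i\rangle=\|x_i^*\|$. For $\omega_i'=\omega_i$, $x=\bar x$ and $x_i=\omega_i-\bar x+\xi e_i$, the hypothesis gives $\varphi'(\xi)\|\sum x_i^*\|\ge1$. This is the linear criterion.

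One could try to avoid this by choosing the argument of $\varphi'$ differently, adding constraints, or comparing normals at several points. The next definition covers such modifications when the constraints are semialgebraic and do not involve $q$.

**Definition 4.2.** A *pointwise test* with $N\ge1$ variables is a semialgebraic set $E\subset\,]0,1]\times\mathbb R_+\times\mathbb R^N$. It is *passed at order $q$* if, for some $L$,
$$\rho\le Lt^q\quad\text{for all }(t,\rho,\eta)\in E.$$
It is *sound* for a given collection and point if, for every $q\in\,]0,1]$, passing it at order $q$ implies transversality of order $q$.

The set $E$ may depend on the collection in any way. For power gauges, the condition $\varphi'(t)\|\sum x_i^*\|\ge1$ is encoded by including $\rho\|\sum x_i^*\|\le t$ among the constraints. For the manifolds in Theorem 3.4(ii), points and their normals are described in degree $D$ by means of Lagrange multipliers. A test involving $J$ points, with their normals and translations, then uses $O(Jd)$ variables.

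**Theorem 4.3.** *Consider the pair in Theorem 3.4(ii), with the constant $c$ given there. A sound pointwise test described in degree $D$, with $N<cd^2/c_0$ variables, is not passed at any positive order. In particular, no such test characterizes the orders of transversality of this pair.*

*Proof.* Suppose the test is passed at some order. The projection of $E$ to the $(t,\rho)$-plane is described in degree $\Delta:=D^{c_0N}$. Let $\theta(t)$ be the supremum of its fibre over $t$, with $\theta(t):=0$ for an empty fibre. This function is bounded and tends to $0$ as $t\downarrow0$. Either it vanishes for small $t$, or Lemma 2.3 gives $\theta(t)\sim\gamma t^{i/j}$ with $i/j\ge1/\Delta$. In both cases the test is passed at order $1/\Delta>D^{-cd^2}$. Soundness now contradicts Theorem 3.4(ii). ∎

### 4.2. A normal cone characterization

The obstruction does not apply when the dual inequality is required at only one translation in each ball. For $u\in S(a)$, put
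$$\mathcal N(u,a):=N_{\Omega_1}(u+a_1)\times\dots\times N_{\Omega_n}(u+a_n).$$
Call $x^*=(x_1^*,\dots,x_n^*)$ a *projection multiplier* at $a$ if, for some point $u\in S(a)$ nearest to $\bar x$,
$$x^*\in\mathcal N(u,a)\quad\text{and}\quad\sum_ix_i^*=\bar x-u.$$
We consider the inequality
$$\Big\|\sum_{i=1}^nx_i^*\Big\|\ge\alpha\,t^{1-q}\sum_{i=1}^n\|x_i^*\|.\tag{3}$$

**Theorem 4.4.** *Let the sets be semialgebraic and $\varphi$-transversal at $\bar x$ for some gauge $\varphi$, and let $q\in\,]0,1[$. The following conditions are equivalent:*

(i) *the collection is transversal of order $q$ at $\bar x$;*

(ii) *there are $\alpha,\delta>0$ such that, for every $t>0$, each ball of radius $t$ in $B_\delta(0)\subset X^n$ contains a point $a$ at which all projection multipliers satisfy* (3).

*They are implied by the next condition, and are equivalent to it if $\sum_i\dim\Omega_i\le(n-1)d$:*

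(iii) *there are $\alpha,\delta>0$ such that, for every $t>0$, each ball of radius $t$ in $B_\delta(0)$ contains a point $a$ for which* (3) *holds for all $u\in S(a)\cap B_\delta(\bar x)$ and all $x^*\in\mathcal N(u,a)$.*

*Proof.* Put $N:=nd$. By Lemma 2.1(ii), we may take $\delta$ so small that the semialgebraic function $v$ is finite and continuous on $B_\delta(0)$. We start with two observations.

First, suppose $v$ is differentiable at $a$ and $v(a)>0$. Then $v(a)\nabla v(a)$ is a projection multiplier. Indeed, let $u\in S(a)$ be nearest to $\bar x$. For any $\omega_i\in\Omega_i$ we have $v(\omega_1-u,\dots,\omega_n-u)\le v(a)$, and so $\nabla v(a)\in\mathcal N(u,a)$. Moreover,
$$v(a_1+h,\dots,a_n+h)\le\|u-h-\bar x\|\qquad(h\in X),$$
with equality at $h=0$. Hence the components of $\nabla v(a)$ sum to $(\bar x-u)/v(a)$.

Second, let $u(\cdot)$ be a $C^1$ selection of $S$ near $a$, and let $x^*\in\mathcal N(u(a),a)$. The mapping $b\mapsto u(b)+b_i$ takes its values in $\Omega_i$, so $x_i^*$ annihilates the range of its derivative at $a$. Summing over $i$ gives
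$$\langle x^*,h\rangle=-\Big\langle\sum_ix_i^*,\,u'(a)h\Big\rangle\qquad(h\in X^n).\tag{4}$$

(iii) ⇒ (ii). Nearest points of $S(a)$ to $\bar x$ tend to $\bar x$ as $a\to0$.

(ii) ⇒ (i). For $M>0$, let $E_M$ be the set of $a\in B_\delta(0)$ at which $v$ is differentiable and $\|\nabla v(a)\|>M$. By the first observation and (3), $E_M$ contains no ball of radius
$$t_M:=(\alpha M)^{-1/(1-q)}.$$
These sets form a semialgebraic family, so the number and degrees of their describing polynomials are bounded independently of $M$. Every point of $E_M$ lies within distance $t_M$ of a zero of one of the nonzero describing polynomials. Otherwise all signs would be constant on the ball of radius $t_M$ about that point.

For a ball $B\subset B_\delta(0)$ of radius $r$, Lemma 2.5(i) gives $\operatorname{vol}(E_M\cap B)\le Lt_Mr^{N-1}$. Consequently,
$$\int_B\|\nabla v\|=\int_0^\infty\operatorname{vol}(E_M\cap B)\,dM\le Lr^{N+q-1}+Lr^{N-1}\int_{r^{q-1}}^\infty M^{-\frac1{1-q}}\,dM\le Lr^{N-1+q}.$$
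Lemmas 2.5(iii) and 2.1(ii) give (i).

(i) ⇒ (ii). Let $Z$ be the set of $a\in B_\delta(0)$ at which $v$ is not differentiable, or at which some projection multiplier differs from $v(a)\nabla v(a)$. We claim that this semialgebraic set has measure zero.

Otherwise, on some open subset of $Z$, the function $v$ is $C^1$ and we can select an offending multiplier $x^*(a)$ together with its nearest point $u(a)$, with $u$ of class $C^1$. By (4),
$$\langle x^*(a),h\rangle=\langle u(a)-\bar x,\,u'(a)h\rangle=\langle v(a)\nabla v(a),h\rangle\qquad(h\in X^n),$$
where we differentiated $v^2=\|u-\bar x\|^2$. This contradiction proves the claim.

For small $\delta$, Lemmas 2.1(ii) and 2.5(ii) show that each ball of radius $t$ in $B_\delta(0)$ contains a point $a\notin Z$ with $\|\nabla v(a)\|\le Lt^{q-1}$. Every projection multiplier there satisfies $\|x^*\|\le Lt^{q-1}v(a)=Lt^{q-1}\|\sum x_i^*\|$. This gives (3).

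(i) ⇒ (iii) under the dimension assumption. We have $\dim\operatorname{gph}S=d+\sum\dim\Omega_i\le N$. By cell decomposition, there are a nonzero polynomial $Q$ on $X^n$ and finitely many semialgebraic $C^1$ mappings, say $J$ of them, with the following property. Over any ball on which $Q$ does not vanish, $\operatorname{gph}S$ is the union of the graphs of some of these mappings. We call them branches.

By Lemma 2.1(i), there is an $\varepsilon>0$ such that
$$d(u,S(b))\le L\|a-b\|^q\quad\text{for }a,b\in B_\varepsilon(0),\ u\in S(a)\cap B_{2\varepsilon}(\bar x).\tag{5}$$
Choose $\delta<\varepsilon$ with $4JL\delta^q<\varepsilon$. By Lemma 2.5(i), any ball of radius $t$ in $B_\delta(0)$ contains a ball $B'=B_{\gamma t}(b)$ on which $Q$ does not vanish.

Consider a branch $u$ over $B'$ that takes a value in $B_\varepsilon(\bar x)$, and follow it along a segment starting at such a point. As long as it stays in $B_{2\varepsilon}(\bar x)$, its values form a connected set which, by (5), is covered by at most $J$ closed balls of radius $Lt^q$. This set has diameter at most $2JLt^q<\varepsilon/2$. Hence the branch never leaves $B_{2\varepsilon}(\bar x)$, and $u(B')$ has diameter at most $4JLt^q$.

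Apply Lemma 2.5(ii) to all components of all such branches and add the results. We obtain one point $a\in B'$ at which $\|u'(a)\|\le Lt^{q-1}$ for each of them. Now (4) gives (3). ∎

**Remark 4.5.** (1) For the curve $y=x^3$ and the horizontal axis, condition (iii) holds exactly for $q\le1/3$. Unlike the condition in Remark 4.1, it detects transversality that is not linear.

(2) Transversality with some gauge has to be assumed. A parabola and its tangent line satisfy (iii) with $q=1/2$, but a small translation separates them.

(3) The dimension assumption cannot be dropped from (i) ⇒ (iii). The graph of $x^3+y^5$ and the horizontal plane are transversal of order $1/3$, as one sees by moving $x$ alone. At the point $(0,s^{1/5},s)$ of the graph, the normal makes an angle of order $s^{4/5}$ with the vertical. So (iii) fails for $q>1/5$.

## 5. Regularity of set-valued mappings

For mappings, our estimates separate the roles of the two dimensions. Sufficient conditions for higher-order semiregularity can be found in [18]. The next theorem describes what follows from openness alone.

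**Theorem 5.1.** (i) *Let $F:\mathbb R^\nu\rightrightarrows\mathbb R^\mu$ have a closed graph described in degree $D$. If $F$ is open at $(\bar x,\bar y)$, it is semiregular of order $D^{-C\mu\nu}$ there. If it is open at all nearby points of its graph, it is regular of that order.*

(ii) *For $D\ge2$, $\mu\ge3$ and $\nu\ge2$, there is such a mapping whose exact order of semiregularity at $(0,0)$ is $D^{-(\mu-2)(\nu-1)}$.*

(iii) *For $D\ge7$, $\mu\ge3$ and $\nu\ge4\mu$, there is a polynomial mapping $\mathbb R^\nu\to\mathbb R^\mu$ of degree at most $D$ which is open at every point near $0$, but is regular at $0$ of no order larger than $D^{-\mu\nu/36}$.*

*Proof.* Part (i) is Proposition 3.1. For (ii), regard the set $\Omega_1$ in Theorem 3.2(ii) as the graph of a mapping from the unknowns to the parameters, with $m=\mu-2$ and $\ell=\nu-1$. For (iii), apply Proposition 3.6 with
$$m=\mu-2\ge\mu/3,\qquad\ell=\nu-2\mu-3\ge\nu/4,\qquad k=\lfloor(D-3)/2\rfloor\ge D^{1/3}.\qquad∎$$

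Thus an open polynomial system with a fixed number of equations has Hölder order at least $D^{-O(\nu)}$, as error bounds do. When the number of equations grows, within the range in (iii), it multiplies the exponent of $D$.
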